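# Counterfactual Inference Without Control Functions: Nonseparable Outcome Models With Random-Coefficient Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables (IVs) are known to identify counterfactuals in nonseparable outcome models when the hidden cause of the treatment can be recovered from the data by a control function. In general no such function exists once individuals differ both in their baseline treatment and in their response to the instrument. In this paper, we prove identifiability in this setting. Let the treatment be a polynomial of any degree in the instrument, with random coefficients that satisfy explicit bounds. Under a positivity condition, every continuous triangular monotonic outcome function is then identified from an arbitrarily short interval of instrument values. The dependence between the coefficients and the outcome noise is otherwise unrestricted, and no completeness condition is needed. The result extends to vector treatments with random linear responses and to infinite-dimensional families of responses. The proof converts the nonlinear problem into a sequence of linear unique continuation problems. We also show by example that positivity and monotonicity alone do not identify counterfactuals.

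## 1 Introduction

A counterfactual query asks how the outcome of one individual would have changed under another treatment. When treatment and outcome share hidden causes, an instrumental variable (IV) is often the only source of exogenous variation for answering it.

For nonseparable outcomes, the standard approach uses a control function. With a scalar treatment, it requires that the instrument never changes the order of individuals: whoever takes more of the treatment at one instrument value takes more at all of them. This is restrictive. Suppose that a subsidy $Z$ encourages exercise $A$ according to $A=V_0+V_1Z$, where both the habit $V_0$ and the responsiveness $V_1$ vary between people. Then response curves cross, and in general no control function exists (Imbens, 2007; Kasy, 2011).

Braun, Peña and Daoud (2025) set out to avoid such restrictions. Their Flow IV model allows a hidden cause of the treatment of any dimension. Their Theorem 1 states that triangular monotonicity of the outcome function and positivity of the treatment density identify counterfactuals. We show in Section 5 that this statement needs a further assumption. The question behind it remains: can counterfactuals be identified, for every form of confounding, when the treatment has multidimensional heterogeneity?

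We answer this question affirmatively for random-coefficient treatments

$$A=V_0+V_1Z+\dots+V_dZ^d \tag{1}$$

of every degree $d$, under the bounds stated in Section 3. All coefficients may depend on the outcome noise, the outcome function need only be continuous, and the instrument need only vary over a short interval. Individuals may even respond in opposite directions.

Section 2 gives the setup and reviews earlier work. Section 3 states the identifiability results, and Section 4 draws consequences for Flow IV. Section 5 contains counterexamples, and Section 6 discusses limitations. The results of Section 3 are proved in Appendix A.

## 2 Background and Related Work

### 2.1 Problem Setup

Let the instrument $Z$ and the treatment $A$ take values in $\mathbb R^m$, and let the outcome $Y$ take values in $\mathbb R^n$. We consider the following structural causal model (SCM).

**SCM 1.**
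$$A=f_a(Z,U_a),\qquad Y=f(A,U),\qquad Z\perp\!\!\!\perp (U_a,U).$$

The outcome noise $U$ takes values in $\mathbb R^n$, while $U_a$ may have any dimension, including infinite. Their dependence is the hidden confounding. We call the random function $\alpha(z):=f_a(z,U_a)$ the *response* of an individual, and write $\alpha'$ for its Jacobian.

The support of $Z$ is assumed to have an interior point, which we place at $0$. If further instruments are available, one can condition on them.

We write $P_z$ for the law of $(\alpha(z),f(\alpha(z),U))$, which is the law of $(A,Y)$ under $do(Z=z)$. The data reveal $P_z$ only on the support of $Z$.

For an individual with observation $(a,y)$, abduction solves $y=f(a,u)$ for $u$, and the counterfactual under $a'$ is $f(a',u)$. Consider a second model with response $\tilde\alpha$, noise $\tilde U$ and outcome function $g$. It gives the same counterfactuals if $f(a,u)=g(a,\psi(u))$ for a map $\psi$ that does not depend on $a$. Tildes always refer to this second model.

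### 2.2 Related Work

Control function methods assume that $U_a$ is scalar and enters the treatment monotonically (Imbens and Newey, 2009). Under this assumption, Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify a monotonic outcome function from instruments with small support. Gunsilius (2023) treats multivariate models with an invertible treatment function. Kasy (2014) proposed an approach for multidimensional $U_a$, but its argument was later shown to require scalar heterogeneity (Hoderlein, Holzmann, Kasy and Meister, 2017).

A second literature leaves the treatment unrestricted and imposes rank or completeness conditions (Chernozhukov and Hansen, 2005). For continuous treatments, these conditions involve the unknown confounding. They give local identification unless they are required over a whole class of candidate functions (Chen et al., 2014). Nasr-Esfahany et al. (2023) give a rank condition for discrete treatments.

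Random coefficients in the treatment equation have mainly been studied with a linear outcome equation. Hoderlein, Holzmann and Meister (2017) show that such a system is not identified without further restrictions. Masten (2018) identifies the distribution of the outcome slope. That literature uses analytic continuation in the instrument, which is available there because the outcome is linear in the treatment. Our outcome function need not be differentiable.

Finally, observed covariates that control for confounding can identify counterfactuals without shape restrictions (Nasr-Esfahany et al., 2023; Braun, Daoud and Peña, 2026). We assume no such covariates.

| Approach | Outcome function | Responses may cross | Completeness |
|---|---|---|---|
| Control functions | Nonparametric | No | Not needed |
| IV quantile regression | Nonparametric, monotonic | Yes | Needed |
| Random-coefficient systems | Linear | Yes | Not needed |
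| **This paper** | Nonparametric, triangular monotonic | Yes | Not needed |

*Table 1: IV approaches for continuous treatments.*

## 3 Identifiability of the Outcome Function

We first state the assumptions. The first two correspond to those of Flow IV.

**Assumption 1 (Triangular Monotonicity).** The function $f$ is continuous. Its $i$-th component depends only on $a$ and $u^{(1)},\dots,u^{(i)}$, and is strictly monotonic in $u^{(i)}$.

By continuity, the direction of monotonicity is the same everywhere. After changing signs of noise coordinates, we take it to be increasing.

**Assumption 2 (Positivity).** The pair $(\alpha(0),U)$ has a density that is positive almost everywhere on $\mathbb R^{m+n}$.

The other two assumptions concern the treatment.

**Assumption 3 (Analytic Response).** There is an open set $\Omega$ with $\mathbb R^m\subset\Omega\subset\mathbb C^m$ to which almost every response extends holomorphically. On each compact subset of $\Omega$, $|\alpha(z)-\alpha(0)|$ has a non-random bound. Moreover, $|\det\alpha'(0)|\ge c$ almost surely, for a constant $c>0$.

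**Assumption 4 (Polynomial Growth).** One of the following holds.

* **(a)** The response is affine, $\alpha(z)=V_0+V_1z$.
* **(b)** We have $m=1$, and there are constants $c,C,R>0$ and an integer $d\ge1$ with these properties:
  * $\Omega$ contains $\{z\in\mathbb C:|z|>R\}$, and $|\alpha(z)-\alpha(0)|\le C|z|^d$ on that set.
  * The leading coefficient $V_d:=\lim_{z\to\infty}\alpha(z)/z^d$ satisfies $|V_d|\ge c$. If $d$ is even, its sign is non-random.
  * $\mathbb E\,e^{c|\alpha(0)|}<\infty$.

For model (1), Assumptions 3 and 4 hold if:

* $V_1,\dots,V_d$ are bounded;
* $V_1$ and $V_d$ are bounded away from zero, and $V_d$ has a fixed sign when $d$ is even;
* $V_0$ has an exponential moment (not needed when $d=1$).

For a vector treatment $A=V_0+V_1Z$, it suffices that the random matrix $V_1$ and its inverse are bounded. Case (b) also covers rational responses and infinite-dimensional families. In no case do we assume independence among the hidden variables, or smoothness of their distribution.

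**Theorem 1 (Identifiability).** *Let two instances of SCM 1 satisfy Assumptions 1–3 and the same case of Assumption 4. Their responses, constants and degrees may differ. If they induce the same law of $(Z,A,Y)$, then there is a measurable map $\psi$, injective outside a null set, such that*

$$f(a,u)=g(a,\psi(u))\qquad\text{for all }a\text{ and almost all }u.$$

*In particular, the two models give almost every individual the same counterfactual outcome under every treatment.*

The main step is the following result. It shows that the effect of setting the instrument to values that were never observed is identified, and it does not need Assumption 4.

**Theorem 2 (Extrapolation).** *Let $n=1$, and let two models satisfy Assumptions 1–3. If $P_z=\tilde P_z$ for all $z$ near $0$, then $P_z=\tilde P_z$ for all $z\in\mathbb R^m$.*

Ordinary analytic continuation does not prove this, because $z\mapsto P_z$ need not be analytic. Instead, we compare $k+1$ independent individuals who reach the same treatment at different instrument values. By monotonicity, the order of their outcomes is the order of their noises. Such comparisons therefore define an observable measure on the instrument values in which $f$ does not appear.

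This measure is a mixture of analytic paths, and a uniqueness argument of Holmgren type continues it beyond the observed range. The distance gained does not depend on $k$. We can therefore use all $k$ together to recover $P_z$ on a larger range, and then repeat.

Once $P_z$ is known everywhere, we compare the quantile curves of the two models. The sign of their difference at a treatment value does not depend on $z$. An expansion at $z=\infty$ shows that this forces the difference to vanish.

Assumption 2 excludes bounded treatments. A shorter argument covers one common bounded design, in which $Z$ is an assigned dose and nobody is treated when the assigned dose is zero.

**Proposition 3 (One-Sided Noncompliance).** *Let $m=n=1$, and let the support of $Z$ contain $[0,1]$. Consider two models that satisfy Assumption 1 and whose noises have positive densities. Suppose that all responses are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[0,1]$, with $\alpha(0)=0$ and $\alpha'\ge c>0$ on $[0,1]$. If the observed laws agree, then $f(a,u)=g(a,\psi(u))$ for all $a\in[0,c]$ and all $u$, with $\psi$ increasing.*

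## 4 Implications for Flow IV

Flow IV generates the treatment by a flow that is invertible in its noise. It therefore imposes a control function, and is in general misspecified under (1). Theorem 1 justifies replacing this flow by a generative model for the coefficients and $U$, followed by equation (1). Any such model that satisfies the assumptions and matches the observed law has the correct counterfactuals, even if it has the wrong coefficient distribution.

In one case, no treatment model is needed. Let $A=V_0+V_1Z$ with $\mathbb E|\det V_1|^{-1}<\infty$, and let $Z$ have a density $p_Z$ that is positive on all of $\mathbb R^m$. For any positive density $\pi$ and bounded $\phi$, the substitution $a=V_0+V_1z$ gives

$$\mathbb E\Big[\frac{\pi(A)}{p_Z(Z)}\,\phi(A,U)\Big]=\int\pi(a)\,\mathbb E\big[|\det V_1|^{-1}\phi(a,U)\big]\,da .$$

Hence $A$ and $U$ are independent under the observable weights $\pi(A)/p_Z(Z)$. Weighting changes the noise distribution but leaves $f$ unchanged. Triangular increasing transport maps are unique, so a triangular flow that matches the weighted law of $Y$ given $A$ has the true counterfactuals. The idea of weighting by an inverse instrument density comes from special regressor methods (Lewbel, 2007).

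## 5 Violations of the Assumptions

Each data-generating process (DGP) below has no treatment effect, but is observationally equivalent to a model with an effect. All of these models satisfy Assumption 1, and $(A,U)$ has a positive density at every observed instrument value. We write $\ell$ for the logistic density, which satisfies $|(\log\ell)'|\le1$.

**DGP 1 (No restriction on the treatment).** Let $Z\sim\mathrm{Unif}(1,2)$, let $U,W$ be independent standard normal variables, and set

$$A=U(1+\cos Z)+W\sin Z,\qquad Y=U.$$

Given $Z=z$, the variables $U$ and $A-U$ are jointly normal with unit variances and correlation $\cos z$. They are exchangeable and sum to $A$. Hence $Y=A+\tilde U$ with $\tilde U=-U$ gives the same observed law, with the same treatment equation. The instrument is relevant, since $\mathrm{Var}(A\mid Z=z)=2+2\cos z$. This is a counterexample to Theorem 1 of Braun, Peña and Daoud (2025) as stated.

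**DGP 2 (Nearly linear responses).** Let $A=Z+V$ and $Y=U$. Here $V$ is the sum of independent standard normal and $\mathrm{Unif}(0,1)$ variables, and $U\sim\ell$ is independent of $V$. The density $p$ of $V$ is smooth, positive and unimodal.

Take $g(a,u)=u+\kappa\sin2\pi a$ with $\kappa>0$. The corresponding pair $(A,\tilde U)$ has conditional density $p(a-z)h_u(a)$, where $h_u(a)=\ell(u+\kappa\sin2\pi a)$. Since $A$ is uniform modulo one for every $z$, the noise $\tilde U$ is independent of $Z$.

Let $\tilde\alpha(z)$ be the conditional quantile of $A$ given $(\tilde U,Z=z)$, taken at an independent uniform level. This defines an equivalent model. Differentiating the quantile equation at $a=\tilde\alpha(z)$ gives

$$\tilde\alpha'(z)\,p(a-z)h_u(a)=\int_{-\infty}^a p'(x-z)h_u(x)\,dx=-\int_a^\infty p'(x-z)h_u(x)\,dx .$$

In one of these two integrals $p'$ has constant sign. It follows that $e^{-2\kappa}\le\tilde\alpha'\le e^{2\kappa}$. Thus smooth responses with slopes arbitrarily close to one do not suffice, even if $Z$ has full support.

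**DGP 3 (Non-responders).** Let $Z\sim\mathrm{Unif}(-1,1)$, $A=V_0+V_1Z$ and $Y=U$, with $V_0,V_1,U$ independent. Let $V_1$ be uniform on $\{0,1\}$, let $U\sim\ell$, and let $V_0$ have a positive density that is constant on $[-2,2]$.

Take $g(a,u)=u+b(a)$, where $b\ne0$ is smooth, is supported in $[-1,1]$, and satisfies $|b|<\log2$. Give individuals with $(V_0,V_1)=(a,0)$ the positive noise density $2\ell(u+b(a))-\ell(u)$, and leave the others unchanged. For $|a|\le1$, both values of $V_1$ are equally likely given $(A,Z)=(a,z)$. So $Y$ again has conditional density $\ell$. The lower bound in Assumption 3 therefore cannot be dropped.

**DGP 4 (Discrete instrument).** In DGP 2, let $Z$ be integer valued. Then $\tilde U=U-\kappa\sin2\pi V$, so the second model can keep the response $z+V$. The interval of instrument values cannot be replaced by an arbitrary infinite set.

## 6 Discussion

We have shown that counterfactuals in nonseparable models can be identified without recovering the hidden cause of the treatment. Random-coefficient treatments of any degree suffice, whatever their dependence with the outcome noise.

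The results have two limitations. First, Assumption 3 excludes Gaussian slopes. DGP 3 shows that some restriction near zero is needed, but we do not know the weakest one, or how far the upper bound can be relaxed. Second, Theorem 1 gives no convergence rate. It relies on the form of the response outside the observed range, and estimation from a short interval should be expected to be ill-posed. Rates, and the empirical behaviour of the methods in Section 4, remain open.

## Appendix A. Technical Proofs

We begin with a linear uniqueness lemma. Its proof adapts the standard method for Holmgren's theorem (Hörmander, 1990, Chapter 8), which Boman and Quinto (1987) applied to Radon transforms. What matters for us is that the conclusion does not deteriorate with the dimension $l$.

Fix $r,L,t_*>0$ and $T>t_*+r/(2L)$. A *random path* consists of a random open set $O\subset(0,T)$, a position $x:O\to(-r,r)^l$ and a weight $b:O\to\mathbb C$, with two properties.

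1. We have $\|x'\|_\infty\le L$. Also, $\|x(t)\|_\infty\to r$ at every endpoint of a component of $O$ that lies in $(0,T)$.
2. Around every $t\in O$, both $x$ and $b$ continue holomorphically to a disc on which they are bounded. The radius and the bound are non-random and do not depend on $t$.

The *measure* $K$ of a random path is the complex measure on $(0,T)\times(-r,r)^l$ given by

$$\int\phi\,dK=\mathbb E\int_O\phi(t,x(t))\,b(t)\,dt .$$

**Lemma 4.** *If the measures $K$ and $\tilde K$ of two random paths agree on $\{t<t_*\}$, then they agree on*
$$\Big\{(t,x):\ t<t_*+\frac{r-\|x\|_\infty}{2L}\Big\}.$$

**Proof.** Let $S$ be the support of $\mu=K-\tilde K$, and suppose that $S$ meets the stated set.

*Step 1: an extreme point of the support.* For $\beta>0$, put

$$\nu(x)=\beta^{-1}\log\sum_i\big(e^{\beta x_i}+e^{-\beta x_i}\big),\qquad \varphi(t,x)=t+\frac{\nu(x)}{2L}.$$

The function $\nu$ is analytic. It satisfies $\|\nabla\nu\|_1\le1$ and $\|x\|_\infty\le\nu(x)\le\|x\|_\infty+\beta^{-1}\log(2l)$.

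For large $\beta$, the function $\varphi$ takes a value below $t_*+r/(2L)$ on $S$. Since $t\ge t_*$ on $S$, the corresponding sublevel set of $\varphi$ in $S$ is compact. So $\varphi$ attains its minimum over $S$ at some point $(t_1,x_1)$. Define

$$\sigma(t,x)=\varphi(t,x)-\varphi(t_1,x_1)+|x-x_1|^2 .$$

Then $(\sigma,x)$ is an analytic coordinate system, and

$$\sigma\ge|x-x_1|^2\quad\text{on }S. \tag{2}$$

*Step 2: a new time variable.* Along any path,

$$\frac{d}{dt}\sigma(t,x(t))\ge\frac12-2L\|x(t)-x_1\|_1 .$$

By property 1, the following holds for small $\eta>0$. Every path that comes within $\eta$ of $x_1$ during $[t_1-\eta,t_1+\eta]$ is defined on that whole interval, and satisfies $d\sigma/dt\ge1/4$ there.

Choose $\epsilon>0$ with $\epsilon^2<\eta/16$ and so small that

$$B=\{|x-x_1|<3\epsilon,\ |\sigma|<\epsilon^2\}\subset\{|x-x_1|<\eta,\ |t-t_1|<\eta/2\}.$$

Let $E$ be the event that the path meets $B$. On $E$, the path crosses each level $\sigma=s$ with $|s|<\epsilon^2$ exactly once in $[t_1-\eta,t_1+\eta]$, at a time $t(s)$. Put

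$$X(s)=x(t(s)),\qquad W(s)=b(t(s))\,t'(s).$$

By property 2 and the holomorphic inverse function theorem, $X$ and $W$ are holomorphic and bounded on a disc around each such $s$. The radius and the bound are again non-random and uniform in $s$.

*Step 3: analyticity.* Let $\Pi$ be a polynomial in $x$. Let $\chi$ be a smooth function that is supported in $\{|x-x_1|<3\epsilon\}$ and equals one on $\{|x-x_1|\le\epsilon\}$. On $(-\epsilon^2,\epsilon^2)$, the image of the measure $\chi\Pi\mu$ under $\sigma$ has the smooth density

$$h(s)=\mathbb E\big[1_E\,(\chi\Pi)(X(s))\,W(s)\big]-\mathbb E\big[1_{\tilde E}\,(\chi\Pi)(\tilde X(s))\,\tilde W(s)\big].$$

By (2), $h$ does not depend on the choice of $\chi$, and $h(s)=0$ for $s<0$.

To bound $h^{(N)}$, we choose a cutoff $\chi_N$ with $|\partial^\gamma\chi_N|\le(CN)^{|\gamma|}$ for all $|\gamma|\le N$, where $C$ does not depend on $N$. Such a cutoff is obtained by convolving the indicator of $\{|x-x_1|\le2\epsilon\}$ with $N$ mollifiers of radius $\epsilon/(2N)$, and letting each derivative fall on a different mollifier.

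The $N$-th derivative of the integrand at $s$ is unchanged if $\chi_N$ is replaced by its Taylor polynomial of degree $N$ at $X(s)$. At a complex point $\xi$, this polynomial is bounded by $\exp(CN\|\xi-X(s)\|_1)$. Cauchy's estimate on the discs from Step 2 now gives

$$|h^{(N)}(s)|\le C_1^{N+1}N!\qquad\text{for all }N\text{ and all }|s|<\epsilon^2 .$$

Thus $h$ is analytic on $(-\epsilon^2,\epsilon^2)$. Since it vanishes for $s<0$, it vanishes on the whole interval.

This holds for every polynomial $\Pi$. By the Stone–Weierstrass theorem, $\mu$ vanishes near $(t_1,x_1)$, which contradicts $(t_1,x_1)\in S$. ∎

Next, we prove Theorem 2. Removing an unknown monotone reparametrization by means of ordered tuples is in the spirit of the iterated integrals of Chen (1958).

**Proof (Theorem 2).**

*Step 1: an observable rank.* By Assumption 3 and the inverse function theorem, there are non-random $r,\rho>0$ with the following properties, where $Q=(-r,r)^m$.

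* We have $P_z=\tilde P_z$ for all $z\in Q$.
* In both models, each response is injective on a fixed complex ball containing $\bar Q$.
* Its inverse $\zeta$ is holomorphic, with values in that ball, on the complex $\rho$-neighbourhood of $\alpha(Q)$.

On $\alpha(Q)$, put $J=|\det\zeta'|$. The determinant has constant sign there, so $J$ also continues holomorphically.

For $w\in C_c(Q)$, let $\Lambda_w(a)=w(\zeta(a))J(a)$ on $\alpha(Q)$, and let $\Lambda_w=0$ elsewhere. This random function is continuous and uniformly bounded. Define

$$G_w(a,y)=\mathbb E\big[\Lambda_w(a)1\{f(a,U)\le y\}\big],\qquad H_w(a,u)=\mathbb E\big[\Lambda_w(a)1\{U\le u\}\big].$$

By the substitution $a=\alpha(z)$, the function $G_w(\cdot,y)$ is a density of the measure $\int w(z)P_z(A\in\cdot\,,Y\le y)\,dz$. It is continuous, because $f(a,U)$ has no atoms. Hence $G_w=\tilde G_w$ everywhere. Monotonicity gives

$$G_w(a,f(a,u))=H_w(a,u),\qquad G_w(a,g(a,u))=\tilde H_w(a,u). \tag{3}$$

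Fix one $w_0\ge0$ that is supported in $(-r/2,r/2)^m$ and has $w_0(0)>0$. If $\alpha(0)$ is close enough to $a$, then $\Lambda_{w_0}(a)>0$. By Assumption 2, $H_{w_0}(a,\cdot)$ is therefore strictly increasing for every $a$, and so is $\tilde H_{w_0}(a,\cdot)$.

It follows that the ranges of $f(a,\cdot)$ and $g(a,\cdot)$ both equal the interval

$$\{y:\ 0<G_{w_0}(a,y)<G_{w_0}(a,\infty)\},$$

and that $G_{w_0}(a,\cdot)$ is injective on it. So in both models, and for every $z$, the variable $G_{w_0}(A,Y)$ is positive and bounded. Moreover, $Y$ is the same measurable function of $(A,G_{w_0}(A,Y))$ in both models. Consequently, $P_z=\tilde P_z$ as soon as

$$\int e^{i\theta\cdot a}\,G_{w_0}(a,y)^k\,(P_z-\tilde P_z)(da,dy)=0\quad\text{for all }\theta\in\mathbb R^m,\ k\ge1. \tag{4}$$

*Step 2: random paths.* Fix a unit vector $e$, and let

$$t_*=\sup\{t:\ P_{se}=\tilde P_{se}\text{ for all }0\le s\le t\}.$$

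Then $t_*>0$. Suppose that $t_*$ is finite, and put $T=t_*+1$.

Fix $\theta$ and $k$. Draw independent copies $(\alpha_j,U_j)$, $j=0,\dots,k$, from the first model. Let $O$ be the set of $t\in(0,T)$ such that $\alpha_0(te)\in\alpha_j(Q)$ for all $j\ge1$. On $O$, define

$$x(t)=\big(\zeta_j(\alpha_0(te))\big)_{j=1}^k\in Q^k,\qquad b(t)=e^{i\theta\cdot\alpha_0(te)}\prod_{j=1}^kJ_j(\alpha_0(te))\,1\{U_j\le U_0\}.$$

Each coordinate of $x$ involves only two responses. Hence $\|x'\|_\infty\le L$ for a constant $L\ge r$ that **does not depend on $k$ or $\theta$**. We take the same $L$ for both models.

At an endpoint of a component of $O$ in $(0,T)$, one of the blocks of $x$ reaches $\partial Q$. This gives property 1. Property 2 follows from Assumption 3 and Step 1. The intercept $\alpha_0(0)$ is real, so it does not affect the bound on the exponential.

We thus have a random path with $l=mk$. Let $K$ be its measure, and define $\tilde K$ in the same way from the second model.

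*Step 3: continuation.* Take a test function $\phi(t,x)=\phi_0(t)\prod_jw_j(x_j)$ with $w_j\in C_c(Q)$. Conditioning on $(\alpha_0,U_0)$ and using (3), we obtain

$$\begin{aligned}\int\phi\,dK&=\int\phi_0(t)\,\mathbb E\Big[e^{i\theta\cdot\alpha_0(te)}\prod_jH_{w_j}(\alpha_0(te),U_0)\Big]dt\\&=\int\phi_0(t)\int e^{i\theta\cdot a}\prod_jG_{w_j}(a,y)\,P_{te}(da,dy)\,dt.\end{aligned} \tag{5}$$

The same formula holds for $\tilde K$, with $\tilde P_{te}$ and the same functions $G_{w_j}$. Such test functions determine a measure, so $K=\tilde K$ on $\{t<t_*\}$.

By Lemma 4, the two measures also agree where $\|x\|_\infty<r/2$ and $t<t_*+r/(4L)$. Now take every $w_j=w_0$ in (5). The expectation in its first line is continuous in $t$. Hence (4) holds at $z=te$ for all $0<t<t_*+r/(4L)$.

This range is the same for all $k$ and $\theta$. So $P_{te}=\tilde P_{te}$ on it, which contradicts the definition of $t_*$. ∎

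The next lemma identifies a scalar outcome function. For $n=1$, Assumption 2 makes the distribution function of the noise continuous and strictly increasing. We may therefore relabel $U$ and $\tilde U$ to be uniform on $(0,1)$.

**Lemma 5.** *Let $n=1$, and let two models satisfy the assumptions of Theorem 1, with noises relabelled to be uniform. If $P_z=\tilde P_z$ for all $z\in\mathbb R^m$, then $f=g$.*

**Proof.** Fix $\tau\in(0,1)$. Put $q=f(\cdot,\tau)$, $\tilde q=g(\cdot,\tau)$ and $s=\operatorname{sign}(q-\tilde q)$. Define signed measures on the treatment space by

$$D_z=\Pr(\alpha(z)\in\cdot\,,\,U\le\tau)-\Pr(\tilde\alpha(z)\in\cdot\,,\,\tilde U\le\tau).$$

By monotonicity and $P_z=\tilde P_z$,

$$D_z(da)=\int\big(1\{y\le q(a)\}-1\{y\le\tilde q(a)\}\big)\,P_z(da,dy).$$

Hence, for every $z$,

$$D_z=s\,|D_z|\qquad\text{and}\qquad D_z(\mathbb R^m)=0. \tag{6}$$

It suffices to show that $D_0=0$. Indeed, suppose that $q\ne\tilde q$. Then the set of $(a,u)$ for which $f(a,u)$ lies strictly between $q(a)$ and $\tilde q(a)$ is open and nonempty. It has positive probability by Assumption 2, so $|D_0|\neq0$.

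*Case (a).* Let
$$G(a,y)=\mathbb E\big[|\det V_1|^{-1}1\{f(a,U)\le y\}\big].$$
Then $G(\cdot,y)$ is the continuous density of $\int_{\mathbb R^m}P_z(A\in\cdot\,,Y\le y)\,dz$, so it is the same in both models. Therefore

$$G(a,q(a))-G(a,\tilde q(a))=\mathbb E\big[|\det V_1|^{-1}1\{U\le\tau\}\big]-\mathbb E\big[|\det\tilde V_1|^{-1}1\{\tilde U\le\tau\}\big].$$

The right side does not depend on $a$. The left side has sign $s(a)$, because $G(a,\cdot)$ is nondecreasing and is strictly increasing near $q(a)$. So $s$ is constant, and (6) gives $D_0=0$.

*Case (b).* The variables $\alpha(z)$ and $\tilde\alpha(z)$ have the same law for all $z$. Letting $z\to\infty$ shows that the two degrees are equal and that $V_d$ and $\tilde V_d$ have the same law.

For $x\in[1,2]$ and small real $\epsilon\ne0$, put

$$\beta_\epsilon(x)=\epsilon^d\alpha(x/\epsilon)=\epsilon^d\alpha(0)+x^dB(\epsilon/x).$$

By Assumption 4, $B$ is holomorphic and bounded by $C$ on the disc of radius $1/R$, and $B(0)=V_d$. So $\beta_\epsilon$ extends to $\epsilon=0$, with $\beta_0(x)=V_dx^d$. Also, $|\beta_\epsilon'|\ge c/2$ on $[1,2]$ whenever $|\epsilon|$ is below a non-random threshold.

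Fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$. Let $\lambda(\cdot,\epsilon)$ be the density of the image of $\chi(x)\,dx$ under $\beta_\epsilon$. Then

$$\lambda(t,\epsilon)=\lambda^0\big(t-\epsilon^d\alpha(0),\epsilon\big),$$

where $\lambda^0$ is smooth, with non-random bounds on its support and on each derivative. All moments of $\alpha(0)$ are finite. Hence

$$\delta(t,\epsilon):=\mathbb E\big[\lambda(t,\epsilon)1\{U\le\tau\}\big]-\mathbb E\big[\tilde\lambda(t,\epsilon)1\{\tilde U\le\tau\}\big]$$

is smooth. Derivatives in $\epsilon$ commute with the expectations, and with integration in $t$ against polynomials.

For $\epsilon\ne0$, the function $\delta(\cdot,\epsilon)$ is the density of the image of $\int\chi(x)D_{x/\epsilon}\,dx$ under $a\mapsto\epsilon^da$. By (6), $\delta(t,\epsilon)=s(t/\epsilon^d)\,|\delta(t,\epsilon)|$ for almost all $t$. The ratio $t/\epsilon^d$ is unchanged when $(t,\epsilon)$ is replaced by $(\kappa^dt,\kappa\epsilon)$. So for each $\kappa\ne0$, all small $\epsilon$ and, by continuity, all $t$,

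$$\delta(t,\epsilon)\,\delta(\kappa^dt,\kappa\epsilon)\ge0. \tag{7}$$

We claim that $\delta_j:=\partial_\epsilon^j\delta(\cdot,0)$ vanishes for every $j\ge0$. Otherwise, let $j$ be the smallest index with $\delta_j\neq0$. Dividing (7) by $\epsilon^{2j}$ and letting $\epsilon\to0$ gives

$$\kappa^j\,\delta_j(t)\,\delta_j(\kappa^dt)\ge0\qquad\text{for all }t\text{ and all }\kappa\ne0. \tag{8}$$

Taking $\kappa>0$ shows that $\delta_j$ does not change sign on either open half-line. There are three possibilities.

* **$j\ge1$.** For each individual, $\partial_\epsilon^j\lambda(\cdot,0)$ is supported in $\beta_0([1,2])$, which lies in one open half-line. Its integral is zero, because the mass of $\lambda(\cdot,\epsilon)$ does not depend on $\epsilon$. So $\delta_j$ has integral zero on each half-line, and it vanishes.
* **$j=0$ and $d$ is even.** All leading coefficients have the same sign, so $\delta_0$ is supported in one half-line. Its integral is zero by (6), so it vanishes.
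* **$j=0$ and $d$ is odd.** Taking also $\kappa<0$ in (8) shows that $\delta_0$ does not change sign on $\mathbb R$. Its integral is zero by (6), so it vanishes.

Each possibility is contradictory, which proves the claim.

For an integer $k\ge0$, let

$$M_k(z)=\mathbb E\big[\alpha(z)^k1\{U\le\tau\}\big]-\mathbb E\big[\tilde\alpha(z)^k1\{\tilde U\le\tau\}\big],$$

which is the $k$-th moment of $D_z$. This function is analytic on $\mathbb R$. For large $|z|$, it has a convergent expansion $M_k(z)=\sum_{j\ge0}c_jz^{dk-j}$. Therefore

$$\int t^k\delta(t,\epsilon)\,dt=\int\chi(x)\,\epsilon^{dk}M_k(x/\epsilon)\,dx=\sum_{j\ge0}c_j\,\epsilon^j\int\chi(x)\,x^{dk-j}\,dx .$$

By the claim, all derivatives of the left side vanish at $\epsilon=0$. The integrals on the right are positive, so every $c_j$ is zero. Hence $M_k$ vanishes on $\mathbb R$.

In particular, all moments of $D_0$ are zero. Since $|D_0|$ has an exponential moment, the Fourier transform of $D_0$ is analytic. It follows that $D_0=0$. ∎

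We can now prove the main theorem.

**Proof (Theorem 1).** Both $P_z$ and $\tilde P_z$ are weakly continuous in $z$. They agree for almost every value of $Z$, and hence on a neighbourhood of $0$.

For $n=1$, Theorem 2 and Lemma 5 give $f(a,u)=g(a,\psi(u))$ for all $a$ and $u$. Here $\psi=\tilde F^{-1}\circ F$, where $F$ and $\tilde F$ are the distribution functions of the two noises.

For general $n$, we proceed coordinate by coordinate. The case $n=1$ gives the first coordinate. Suppose that a measurable map $\psi^{(<i)}$ satisfies

$$f^{(<i)}(a,v)=g^{(<i)}\big(a,\psi^{(<i)}(v)\big)\quad\text{for all }a\text{ and almost all }v\in\mathbb R^{i-1}.$$

It is injective outside a null set, because $f^{(<i)}(a,\cdot)$ is injective.

Consider the observable variable $W=g^{(<i)}(A,\cdot)^{-1}(Y^{(<i)})$. It equals $\psi^{(<i)}(U^{(<i)})$ in the first model and $\tilde U^{(<i)}$ in the second. For each $z$ near $0$, the triple $(W,A,Y^{(i)})$ has the same law in both models.

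Condition the first model on $U^{(<i)}=v$, and the second on $\tilde U^{(<i)}=\psi^{(<i)}(v)$. For almost every $v$, this gives two models with scalar outcome $Y^{(i)}$. They satisfy Assumptions 1–4, since almost sure bounds, positive densities and finite exponential moments all survive conditioning for almost every $v$.

For almost every $v$, their laws of $(A,Y^{(i)})$ agree on a countable dense set of values $z$ near $0$. By continuity, they agree for all $z$ near $0$. The scalar case now gives

$$f^{(i)}(a,v,u)=g^{(i)}\Big(a,\ \psi^{(<i)}(v),\ \tilde F^{-1}_{\psi^{(<i)}(v)}\big(F_v(u)\big)\Big)\quad\text{for all }a,u,$$

where $F_v$ and $\tilde F_v$ are the conditional distribution functions of $U^{(i)}$ and $\tilde U^{(i)}$. The last argument is measurable in $(v,u)$ and defines $\psi^{(i)}$. This completes the induction.

Finally, for an observation $(a,f(a,u))$, abduction in the second model returns $\psi(u)$. Its prediction under $a'$ is $g(a',\psi(u))=f(a',u)$. ∎

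**Proof (Proposition 3).** Relabel the noises to be uniform. Define $q$, $\tilde q$, $s$ and $D_z$ as in Lemma 5, so that (6) holds for $z\in[0,1]$.

Every response passes exactly once through each $a\in[0,c]$. Let $\zeta$ be its inverse. On $(0,c)$, the measure $\int_0^1D_z\,dz$ has density

$$\delta(a)=\mathbb E\big[\zeta'(a)1\{U\le\tau\}\big]-\mathbb E\big[\tilde\zeta'(a)1\{\tilde U\le\tau\}\big].$$

By the uniform bounds on the responses, $\delta$ is analytic on a neighbourhood of $[0,c]$.

Suppose that $\delta\not\equiv0$. Then $\delta$ has a strict constant sign on some interval $(0,\eta)$. By (6) and continuity, $q-\tilde q$ does not change sign on $[0,\eta]$.

Let $C$ bound all slopes on $[0,1]$. For $z<\eta/C$, the measure $D_z$ is supported in $[0,\eta]$, so it vanishes by (6). Only these values of $z$ contribute to $\delta$ on $(0,c\eta/C)$. Hence $\delta=0$ there, which is a contradiction.

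So $\delta\equiv0$, and (6) gives $\int_0^1|D_z|\,dz=0$ on $(0,c)$. Every individual passes through all of $(0,c)$, so every nonempty open set of pairs $(a,u)$ with $a\in(0,c)$ has positive mass under $\int_0^1\Pr((\alpha(z),U)\in\cdot)\,dz$. As in Lemma 5, this forces $q=\tilde q$ on $(0,c)$, and by continuity on $[0,c]$. ∎
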